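\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{The rates of convergence that an aggregated classifier can inherit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which rates of convergence a combination of arbitrary classification rules can inherit from its best member, when the distribution is fixed and the sample grows. For any countable list of pairs of rates $(r,s)$ of polynomial type, we give a necessary and sufficient condition for one aggregated rule to come within $\mathcal O(s_n)$ of every expert whose excess risk is $\mathcal O(r_n)$. In particular, a set of rates $n^{-a}$ can be inherited simultaneously if and only if it contains at most one exponent $a\ge 1/2$. The impossibility holds for two fixed experts and every method of combination, linear or not. We also find the exact condition under margin assumptions, and a topological criterion for classes of fast rates, by which $\mathcal O(1/n)$ can be inherited while $o(1/n)$ cannot.
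\end{abstract}

\section{Introduction}

Classifiers are combined in the hope of doing as well as whichever of them suits the data. There is a large minimax literature on the cost of doing so; see for instance Tsybakov \cite{tsy}, Yang \cite{yang04}, Lecu\'e \cite{lecue} and the survey by Boucheron et al.\ \cite{bbl}. For finitely many experts the risk increases by a term of order $n^{-1/2}$. Margin conditions reduce this term, but never below $1/n$. Many classifiers converge faster than the relevant term: Fisher's rule has excess risk of order $1/n$ in the Gaussian model (Efron \cite{efron}), and plug-in rules can be faster still (Audibert and Tsybakov \cite{at}). Minimax theory does not say whether such rates survive aggregation at a fixed distribution, because its least favorable distribution changes with $n$.

Following Mojirsheibani \cite{mojir} and Biau et al.\ \cite{biau}, Cholaquidis et al.\ \cite{cfkl} studied a nonlinear aggregation rule on a metric space and obtained two bounds with exponentially small remainders. In the first, a majority of the experts converge to the Bayes rule, and the aggregate attains the slowest of their rates, whatever it is. In the second, under a condition excluding ties, the aggregate matches the best expert, but the training sample of the experts is held fixed. A question lies between these two results: \emph{can an aggregate attain the rate of its best expert, when the experts keep learning and no majority of them is good?}

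We show that one fast rate, chosen in advance, can always be attained, and that two cannot. A rule designed to preserve the rate $n^{-100}$ can be as slow as $\sqrt{\log n/n}$ along a subsequence, at a fixed distribution under which one of two experts has rate $n^{-99}$. These facts come from an explicit criterion that describes all the attainable countable lists of oracle inequalities with rates of polynomial type.

Rates at a fixed distribution, called individual or universal rates, have been studied for classes of fixed classifiers by Antos and Lugosi \cite{antos}, Bousquet et al.\ \cite{bousquet} and Hanneke and Moran \cite{hm}. H{\o}gsgaard et al.\ \cite{hrw} study their compatibility with minimax rates in the aggregation of fixed regression functions. For experts that keep learning, Yang \cite{yang06} gives conditions under which cross validation selects the better of two classifiers. We know of no earlier characterization of the rates that can be inherited from arbitrary learning rules.

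Several of our tools are classical. Identifying a true statement by refuting false ones goes back to Gold \cite{gold} and Cover \cite{cover}, and the role of $F_\sigma$ sets in it to Dembo and Peres \cite{dp}; see also Wu and Santhanam \cite{ws}. Evaluating a learner on many small blocks is an idea used in \cite{bousquet,hm}. Our chain of tests is a relative of Lepski's method \cite{lepski}. The lower bounds combine Baire's theorem with a constrained risk inequality of the type of Brown and Low \cite{bl}.

Section \ref{setup} contains the definitions and the aggregated classifier. The main results are stated in Section \ref{results} and illustrated in Section \ref{examples}. Their proofs are in the Appendix.

\section{The setup}\label{setup}

Let $\mathcal F$ be an uncountable, complete and separable metric space. The pair $(X,Y)$ has distribution $P$ on $\mathcal F\times\{0,1\}$, the law of $X$ is $\mu$, and $\mathcal D_n$ consists of $n$ independent copies of $(X,Y)$. We write $g^*$ and $L^*$ for the Bayes rule and risk. For a Borel classifier $f$, put $L(f)=P(f(X)\ne Y)$ and $\Delta(f)=L(f)-L^*$.

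A \emph{rule} is a sequence $\varphi=(\varphi_n)$ of classifiers, with $\varphi_n(x)$ a Borel function of $(\mathcal D_n,x)$. Its \emph{learning curve}
\[
e_\varphi(n)=e_\varphi(n,P)=\mathbb E\,\Delta(\varphi_n),\qquad n\ge1,
\]
is a point of $\mathbb K=[0,1]^{\mathbb N}$, which carries the product topology. The \emph{experts} are arbitrary rules $g_1,g_2,\dots$; finite families are covered by repetition. We write $g_{mk}$ for expert $m$ trained on $\mathcal D_k$, and $e_m$ for its learning curve. Constants in $\mathcal O(\cdot)$ may depend on everything except the sample size, and in particular on $P$.

A \emph{rate} is a positive sequence $r$ such that, for some $A\ge1$ and $0<\underline a\le\overline a$,
\begin{equation}\label{regular}
A^{-1}(n/t)^{\underline a}\le r_t/r_n\le A\,(n/t)^{\overline a},\qquad 1\le t\le n .
\end{equation}
Examples are $n^{-a}(\log 2n)^c$ with $a>0$. Sums and minima of two rates are rates.

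We split $\mathcal D_n$ into $\mathcal D_k$, with $k=\lceil n/2\rceil$, and the remaining $l=n-k$ observations $\mathcal E_l$. Given the experts, we say that $\varphi$ \emph{meets the pair} $(r,s)$ if, for every $P$ and every $m$,
\begin{equation}\label{meets}
e_m=\mathcal O(r)\quad\Longrightarrow\quad e_\varphi(n)\le e_m(k)+\mathcal O(s_n).
\end{equation}
Here $s$ is a rate, and $r$ is a rate or the constant $1$. In the latter case (\ref{meets}) is an oracle inequality against all the experts. We say that $\varphi$ \emph{inherits} $r$ if $e_\varphi=\mathcal O(r)$ for every $P$ under which some expert has $e_m=\mathcal O(r)$. A rule that meets $(r,r)$ inherits $r$.

Our classifier is built from a list of claims. A \emph{claim} is a pair $(m,F)$, where $F\subset\mathbb K$ is closed and \emph{solid}, meaning that $0\le z'\le z\in F$ implies $z'\in F$. The claim is \emph{true} if $e_m\in F$. Fix claims $(m_q,F_q)$ and levels $\lambda_{qn}\ge0$, $q=1,2,\dots$. For $n<4$ the classifier is $0$. For $n\ge4$ it is constructed in two steps.

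\medskip\noindent\emph{Screening.} Let $h_1,h_2,\dots$ be the indicators of the sets in the algebra generated by a countable base of $\mathcal F$. Then $\inf_iL(h_i)=L^*$ for every $P$. Put $T=\lfloor k^{1/6}\rfloor$ and take $\lfloor k/(T+1)\rfloor$ disjoint blocks of size $T+1$ in $\mathcal D_k$. For $m,t\le T$, let $\hat R_m(t)$ be the fraction of blocks in which expert $m$, trained on the first $t$ observations, misclassifies the last one. Let $\hat L(h_i)$ be the fraction in which $h_i$ misclassifies the last one. Define
\[
\hat e_m(t)=\Big(\hat R_m(t)-\min_{i\le T}\hat L(h_i)-\frac2T\Big)_+\quad(t\le T),\qquad \hat e_m(t)=0\quad(t>T).
\]
The claim $(m,F)$ is \emph{accepted} if $m\le T$ and $\hat e_m\in F$.

\medskip\noindent\emph{Duels.} Consider classifiers $f,h$ and a block of observations. Let $N$ be the number of points of the block at which $f\ne h$. Let $W$ be the number of errors of $f$ minus the number of errors of $h$. We say that $h$ \emph{beats $f$ at level $\lambda$} if $W>\sqrt{2N\lambda}$.

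Take disjoint blocks of sizes $l_q=\lfloor 2^{-q}l\rfloor$ in $\mathcal E_l$, for $q\le \bar q=\lfloor\log_2l\rfloor$. Start from $f_{\bar q+1}\equiv0$. For $q=\bar q,\dots,1$, set $f_q=g_{m_qk}$ if claim $q$ is accepted and one of the following holds:
\begin{itemize}
\item $\lambda_{qn}<1$;
\item $\lambda_{qn}\ge1$, and $g_{m_qk}$ beats $f_{q+1}$ at level $\lambda_{qn}$ on block $q$.
\end{itemize}
Otherwise set $f_q=f_{q+1}$. The aggregated classifier is $\varphi_n=f_1$.

\begin{rmk}
\begin{itemize}
\item[a)] Validation cannot in general resolve differences of risk below $n^{-1/2}$. Screening looks instead at how the experts perform on much smaller samples. The duels guard against claims that are false but not yet refuted. They follow the order of the list, so the rates involved need not be comparable.
\item[b)] All Boolean functions of finitely many experts can be added to the family, which stays countable. So can the classifiers of \cite{cfkl}, with countably many choices of their parameters. Hence the upper bounds below also hold against these nonlinear combinations.
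\end{itemize}
\end{rmk}

\section{Asymptotic results}\label{results}

All our lower bounds use the same two experts $\gamma_0,\gamma_1$, defined in the Appendix. They apply to every rule $\varphi$, whether or not it is built from the experts. The first theorem describes the oracle inequalities that can hold together.

\begin{thm}\label{main}
Let $(r^{(i)},s^{(i)})$ be a finite or countable list of pairs as in (\ref{meets}). The following are equivalent.
\begin{itemize}
\item[a)] For every sequence of experts, some rule meets all the pairs.
\item[b)] For the experts $\gamma_0,\gamma_1$, some rule meets all the pairs in the weaker sense in which $e_m(k)$ is replaced by $\mathcal O(e_m(k))$ in (\ref{meets}).
\item[c)] There are constants $C_i>0$ such that, for all $i$ and $i'$,
\begin{equation}\label{crit}
\min\big\{r^{(i)}_n,n^{-1/2}\big\}\,\exp\Big(-C_i\,n\big(s^{(i)}_n\big)^2\Big)=\mathcal O\big(s^{(i')}_n\big).
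\end{equation}
\end{itemize}
When they hold, the rule in a) can be taken to be the classifier of Section \ref{setup}.
\end{thm}

\begin{cor}\label{powers}
\begin{itemize}
\item[a)] Let $\mathcal A\subset(0,\infty)$. There is, for every sequence of experts, a rule that inherits all the rates $n^{-a}$, $a\in\mathcal A$, if and only if $\mathcal A$ has at most one element in $[1/2,\infty)$.
\item[b)] For every $b\ge1/2$ and every sequence of experts, some rule inherits $n^{-b}$ and satisfies $e_\varphi(n)\le e_m(k)+\mathcal O(\sqrt{\log n/n})$ for all $P$ and $m$.
\item[c)] Let $1/2\le a<b$. Suppose that $e_\varphi(n)=\mathcal O(n^{-b})$ whenever the learning curve of $\gamma_0$ decays faster than every power of $n$. Then there is a distribution for which $e_{\gamma_1}(n)=\mathcal O(n^{-a})$ and
\[
e_\varphi(n)>\frac1{100}\sqrt{\frac{(b-a)\log n}{n}}\qquad\text{for infinitely many }n.
\]
\end{itemize}
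\end{cor}

\begin{rmk}
\begin{itemize}
\item[a)] Condition (\ref{crit}) can be read as follows. To stay within $\mathcal O(s_n)$ of an expert, a rule must follow it with probability at least of order $\exp(-Cns_n^2)$ even when a competitor is slightly better. The left hand side is the cost of doing so. It has to fit within every remainder in the list.
\item[b)] Parts b) and c) of the corollary leave no compromise between fast rates. A rule that secures the exponent $b$ gives no guarantee better than $\sqrt{\log n/n}$ for any exponent in $[1/2,b)$.
\end{itemize}
\end{rmk}

Low noise moves the threshold but does not remove it. For $0<\theta\le1$, let $\mathcal P_\theta$ be the set of distributions that satisfy the margin condition
\begin{equation}\label{margin}
\mu(f\ne g^*)\le B\,\Delta(f)^\theta\qquad\text{for all classifiers } f,
\end{equation}
with some $B=B(P)$. Let $\mathcal P_0$ be the set of all distributions.

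\begin{thm}\label{marginthm}
Let $\theta\in[0,1]$ and let $r^{(i)}$ be a finite or countable list of rates. There is, for every sequence of experts, a rule that inherits all these rates over $\mathcal P_\theta$ if and only if there are constants $C_i>0$ such that, for all $i$ and $i'$,
\begin{equation}\label{critmargin}
r^{(i)}_n\exp\Big(-C_i\,n\big(r^{(i)}_n\big)^{2-\theta}\Big)=\mathcal O\big(r^{(i')}_n\big).
\end{equation}
If this fails, no such rule exists for $\gamma_0,\gamma_1$. For rates $n^{-a}$, the condition says that at most one exponent is $\ge1/(2-\theta)$.
\end{thm}

Properties such as $e_m(n)=o(1/n)$ are not described by a countable list of rates. To treat them, call $I\subset\mathbb K$ a \emph{fast class} if
\[
I=\{z\in\mathbb K: z=\mathcal O(r)\text{ for some }r\in\mathcal R\},
\]
where $\mathcal R$ is a nonempty set of rates, each of which is $\mathcal O(n^{-a})$ for some $a>1/2$. Recall that an $F_\sigma$ set is a countable union of closed sets.

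\begin{thm}\label{classes}
Let $I\subset J$ be fast classes, with $I$ analytic (for instance, Borel). The following are equivalent.
\begin{itemize}
\item[a)] For every sequence of experts there is a rule $\varphi$ such that $e_\varphi\in J$ for every $P$ under which some $e_m\in I$.
\item[b)] Such a rule exists for the experts $\gamma_0,\gamma_1$.
\item[c)] There is an $F_\sigma$ set $F\subset\mathbb K$ with $I\subset F\subset J$.
\end{itemize}
In particular, a Borel fast class passes from the best expert to an aggregate if and only if it is $F_\sigma$.
\end{thm}

\section{Some examples}\label{examples}

\subsection*{One or two oracle inequalities}
For a single pair, (\ref{crit}) is equivalent to $\min\{r_n,n^{-1/2}\}=\mathcal O(s_n)$, as one sees by treating separately the $n$ with $ns_n^2\le1$. Thus each of $(1,n^{-1/2})$ and $(1/n,1/n)$ can be met. They cannot be met together. By Corollary \ref{powers}, the smallest order of a general remainder that is compatible with inheriting the parametric rate $1/n$ is $\sqrt{\log n/n}$.

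\subsection*{A majority of good experts}
Suppose that among $M$ experts we want to attain every rate shared by at least $R$ of them. If $R>M/2$ the majority vote does so. Indeed, wherever it differs from $g^*$ so does one of the $R$ good experts, and its excess risk is at most the sum of theirs. If $R\le M/2$, include $R$ copies of each of $\gamma_0$ and $\gamma_1$. Corollary \ref{powers} c) then shows that no rule does so. Hence a majority assumption, as in Theorem 1 of \cite{cfkl}, is needed by any method that preserves all rates of excess risk.

\subsection*{Four nested classes}
Consider the Borel subsets $I_1\subset I_2\subset I_3\subset I_4$ of $\mathbb K$ defined respectively by
\[
\sum_n\sup_{t\ge n}z_t<\infty,\qquad z_n=o(1/n),\qquad z_n=\mathcal O(1/n),\qquad z_n=\mathcal O(n^{-a})\ \ \forall a<1 .
\]
They are fast classes. Indeed, for $z\ne0$ in any of them, the formula
\[
nr_n=\sup_t\ tz_t\min\{(n/t)^{1/4},\,t/n\}
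\]
defines a rate $r\ge z$ that satisfies the same defining condition.

The sets $I_1$ and $I_3$ are $F_\sigma$, since each is the set where a lower semicontinuous function is finite. The set $I_2$ is not. Suppose it were a union of closed sets $F_q$. Any finite sequence, continued by $1/(qn)$, lies outside $F_q$. Hence some longer initial segment of this continuation has no extension in $F_q$. Doing this for $q=1,2,\dots$ in turn produces a point of $I_2$ outside every $F_q$. The same argument, with $n^{-1+1/q}$, applies to $I_4$. By Theorem \ref{classes}, $I_1$ and $I_3$ can be inherited, while $I_2$ and $I_4$ cannot.

\section{Concluding remarks}
\begin{itemize}
\item Condition (\ref{crit}) decides whether a countable list of oracle inequalities can be met at every fixed distribution. One construction meets every attainable list, and one pair of experts rules out all the others.
\item Among power rates at least as fast as the minimax price of aggregation, exactly one can be preserved. This remains true under margin conditions.
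\item The upper bounds are asymptotic. Their constants depend on how long it takes to refute the false claims, and they are not uniform in $P$.
\item The lower bounds concern guarantees for arbitrary experts. A particular family of experts may allow more.
\item We have treated expected excess risks and rates satisfying (\ref{regular}). The corresponding problem for rates in probability is left open.
\end{itemize}

\section{Appendix: Proof of results}

We first prove two lemmas for the upper bounds and three for the lower bounds.

\begin{lem}\label{screen}
For every $P$ there are events $G_k$, determined by $\mathcal D_k$, with $\mathbb P(G_k^c)=\mathcal O(\exp(-\sqrt k))$ and the following property. For each fixed claim and all large $k$, on $G_k$ the claim is accepted if and only if it is true.
\end{lem}

\begin{proof}
Let $G_k$ be the event that all $\hat R_m(t)$ and $\hat L(h_i)$, with $m,t,i\le T$, are within $1/T$ of their means. By Hoeffding's inequality,
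\[
\mathbb P(G_k^c)\le2(T^2+T)\exp\big(-2\lfloor k/(T+1)\rfloor/T^2\big)=\mathcal O(\exp(-\sqrt k)).
\]
On $G_k$ we have, for $m,t\le T$,
\[
e_m(t)-4/T-\min_{i\le T}\Delta(h_i)\le\hat e_m(t)\le e_m(t).
\]
Since $F$ is solid, a true claim $(m,F)$ is accepted once $T\ge m$. If the claim is false, a neighborhood of $e_m$ defined by finitely many coordinates misses $F$. Since $\min_{i\le T}\Delta(h_i)\to0$, for large $k$ this neighborhood contains $\hat e_m$ on $G_k$.
\end{proof}

\begin{lem}\label{duel}
Let $f,h$ be fixed classifiers and $\lambda\ge1$. Let $f'=h$ if $h$ beats $f$ at level $\lambda$ on a block of $t$ observations, and $f'=f$ otherwise. Then
\begin{align}
\mathbb E\Delta(f')&\le\Delta(f)+\exp(-\lambda)\min\{\Delta(h),t^{-1/2}\},\label{d1}\\
\mathbb E\Delta(f')&\le\Delta(h)+(6\lambda/t)^{1/2}.\label{d2}
\end{align}
Under (\ref{margin}), we also have
\begin{equation}\label{d3}
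\mathbb E\Delta(f')\le2\Delta(h)+(24B\lambda/t)^{1/(2-\theta)}.
\end{equation}
\end{lem}

\begin{proof}
Put $v=\mu(f\ne h)$ and $D=|\Delta(f)-\Delta(h)|\le v$. We may assume $D>0$.

If $\Delta(h)>\Delta(f)$, only (\ref{d1}) needs proof. Given $N$, the variable $W$ is a sum of $N$ independent signs with mean $-D/v$. Put $\tau=D^2/(2v^2)\le1/2$. Hoeffding's inequality gives $\mathbb P(f'=h\mid N)\le\exp(-\lambda-\tau N)$. Since $N$ is binomial with parameters $(t,v)$,
\[
\mathbb P(f'=h)\le\exp(-\lambda-tv\tau/2)\le\exp(-\lambda-tD^2/4).
\]
Now (\ref{d1}) follows from $D\le\Delta(h)$ and $D\exp(-tD^2/4)\le t^{-1/2}$.

If $\Delta(f)>\Delta(h)$, then (\ref{d1}) is trivial, $\mathbb EW=tD$ and $\operatorname{Var}W\le tv$. On $\{f'=f\}$ we have $t^2D^2\le2(W-tD)^2+4N\lambda$. Taking expectations gives $t^2D^2\,\mathbb P(f'=f)\le6\lambda tv$, so
\[
\mathbb E\Delta(f')\le\Delta(h)+\min\{D,\,6\lambda v/(tD)\}.
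\]
This implies (\ref{d2}), and also (\ref{d3}) when $D\le\Delta(h)$. When $D>\Delta(h)$, condition (\ref{margin}) gives $v\le2B\Delta(f)^\theta\le4BD^\theta$. The minimum is then at most $(24B\lambda/t)^{1/(2-\theta)}$.
\end{proof}

\subsection*{The two experts and a family of distributions}

All uncountable standard Borel spaces are isomorphic \cite[Theorem 15.6]{kechris}. We may therefore identify $\mathcal F$ with the disjoint union of $[0,1]$, a point $o$, and the set of \emph{tags} $(S,d)$, where $S$ is a finite tuple of points of $[0,1]$ and $d\in\{0,1\}$.

For $d=0,1$, the expert $\gamma_d$ predicts $0$ outside $[0,1]$. At $x\in[0,1]$ it predicts $1-d$ if the sample contains a tag $(S,1-d)$ with $x\in S$, and it predicts $d$ otherwise.

For $j\ge1$ take tuples $S_j$ in which no point is repeated, within a tuple or across tuples. Take also numbers
\begin{equation}\label{admissible}
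0\le w_j,x_j\le\frac1{40j^2},\qquad y_j\in\{0\}\cup\Big[2x_j,\frac1{20j^2}\Big],
\end{equation}
and put $\sigma_j=\mathbb I_{\{y_j>0\}}$. Let $U$ and $U_j$ be the uniform distributions on $[0,1]$ and on $S_j$. For $0\le w_0\le1/8$ define
\begin{align*}
P={}&w_0\,U\otimes(\delta_0+\delta_1)+\sum_{j\ge1}U_j\otimes\big((w_j+x_j)\delta_0+(w_j+y_j)\delta_1\big)\\
&+\sum_{j\ge1}2^{-j-2}\,\delta_{(S_j,\sigma_j)}\otimes\delta_0+\pi\,\delta_o\otimes\delta_0 .
\end{align*}
Here $\pi$ makes the total mass one, and (\ref{admissible}) gives $\pi\ge1/4$. We use two designs.
\begin{itemize}
\item \emph{Atomic:} $w_0=0$, $w_j>0$ and $S_j=(1/j)$ for $j\ge1$. We put $\bar w_j=w_j$.
\item \emph{Diffuse:} $w_0=1/8$, $w_j=0$ and $S_j$ has $(2^j+1)^2$ points for $j\ge1$. We put $\bar w_j=1/8$.
\end{itemize}
The label $\sigma_j$ is optimal on $S_j$, and for every classifier $f$,
\begin{equation}\label{excess}
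\Delta(f)=\sum_{j\ge1}|y_j-x_j|\,U_j(f\ne\sigma_j)+\mu\big(\{f=1\}\setminus[0,1]\big).
\end{equation}

\begin{lem}\label{curves}
If only finitely many $y_j$ are nonzero, then $e_{\gamma_0}$ decays faster than every power of $n$, and so is $\mathcal O(r)$ for every rate $r$. If $x_j=\mathcal O(r_{2^j})$ for a rate $r$, then $e_{\gamma_1}=\mathcal O(r)$, whatever the $y_j$.
\end{lem}

\begin{proof}
The expert $\gamma_d$ differs from $\sigma_j$ on $S_j$ exactly when $\sigma_j\ne d$ and the $j$-th tag has not been observed. By (\ref{excess}),
\[
e_{\gamma_d}(n)=\sum_{j:\sigma_j\ne d}|y_j-x_j|\,(1-2^{-j-2})^n .
\]
This proves the first statement. For the second, (\ref{regular}) bounds $e_{\gamma_1}(n)/r_n$ by a constant times
\[
\sum_{2^j\le n}(n/2^j)^{\overline a}\exp(-n2^{-j-2})+\sum_{2^j>n}(n/2^j)^{\underline a},
\]
which is bounded in $n$.
\end{proof}

\begin{lem}\label{twopoint}
Fix a rule $\varphi$, an index $j$ and $n=2^j$. Let $P$ have $y_j=0$, and let $P'$ have the same parameters except that $y_j=y>0$. In the atomic design put $\bar e=e_\varphi(n,P)$ and $\bar e'=e_\varphi(n,P')$. In the diffuse design let $\bar e,\bar e'$ be the averages of these quantities when the points of $S_j$ are drawn independently from $U$. Then
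\[
\bar e'\le\frac y{16}\quad\Longrightarrow\quad\bar e\ge\frac{x_j}8\exp\big(-2ny^2/\bar w_j\big).
\]
\end{lem}

\begin{proof}
Given $S_j$, let $Z$ have law $U_j$ and be independent of the sample. Let $V_d$ be the event that the $j$-th tag is not observed and $\varphi_n(Z)=d$. By (\ref{excess}) and $y\ge2x_j$,
\[
e_\varphi(n,P)\ge x_j\,\mathbb P_P(V_1),\qquad e_\varphi(n,P')\ge\frac y2\,\mathbb P_{P'}(V_0).
\]
Put $\nu=U_j$ in the atomic design and $\nu=U$ in the diffuse one. Obtain $Q,Q'$ from $P,P'$ by replacing $U_j$ with $\nu$, and the $j$-th tag with one common dummy symbol. Under $Q$ and $Q'$ let $Z$ have law $\nu$, and let $V_d$ require that the dummy symbol is not observed. We claim that
\begin{equation}\label{smooth}
\bar e\ge\frac{x_j}2\,\mathbb P_Q(V_1),\qquad\bar e'\ge\frac y4\,\mathbb P_{Q'}(V_0).
\end{equation}
In the atomic design this is clear. In the diffuse design, attach to each observation and to $Z$ an independent uniform index in $\{1,\dots,(n+1)^2\}$. The index selects the point of $S_j$ to be used if that variable is drawn from $U_j$. The $n+1$ indices are distinct with probability at least $1/2$. Given distinct indices, the selected points are independent with law $U$. If the tag is not observed, the data involve $S_j$ in no other way. This proves (\ref{smooth}).

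Under $Q'$ the dummy symbol is missed with probability $(1-2^{-j-2})^n\ge3/4$. If $\bar e'\le y/16$, then $\mathbb P_{Q'}(V_0)\le1/4$, and so $\mathbb P_{Q'}(V_1)\ge1/2$.

Now $Q'-Q=y(\nu\otimes\delta_1-\delta_o\otimes\delta_0)$, while $Q\ge\bar w_j(\nu\otimes\delta_1+\delta_o\otimes\delta_0)$. Therefore $\int(dQ'/dQ)^2\,dQ\le1+2y^2/\bar w_j$. By the Cauchy--Schwarz inequality,
\[
1/4\le\mathbb P_{Q'}(V_1)^2\le\mathbb P_Q(V_1)\exp\big(2ny^2/\bar w_j\big).
\]
Substituting in (\ref{smooth}) finishes the proof.
\end{proof}

The next lemma turns this bound into a statement about fixed distributions. Fix a design and the numbers $w_j,x_j$. Let $\Omega$ be the set of admissible sequences $\omega=(y_j,S_j)_{j\ge1}$, with distributions $P_\omega$. Let $\Omega_0$ consist of those with finitely many nonzero $y_j$. We will use that $e_\varphi(n,\cdot)$ is continuous in total variation:
\begin{equation}\label{tv}
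|e_\varphi(n,P)-e_\varphi(n,P')|\le(n+2)\,d_{TV}(P,P').
\end{equation}

\begin{lem}\label{category}
Let $\mathcal U$ be a countable set of positive sequences $u$, each with $2x_j\le16u_j\le1/(20j^2)$ for large $j$. Suppose that for every $\omega\in\Omega$ there is $u\in\mathcal U$ with $e_\varphi(2^j,P_\omega)\le u_j$ for all large $j$. Then there is one $u\in\mathcal U$ such that
\[
x_j\exp\big(-2^{j+9}u_j^2/\bar w_j\big)=\mathcal O(s_{2^j})
\]
for every rate $s$ that satisfies $e_\varphi(\cdot,P_\omega)=\mathcal O(s)$ for all $\omega\in\Omega_0$.
\end{lem}

\begin{proof}
Let two sequences in $\Omega$ be at distance $2^{-j}$ if they first differ at coordinate $j$. This metric is complete, because each admissibility condition involves at most two coordinates. By (\ref{admissible}), the map $\omega\mapsto P_\omega$ is continuous in total variation. Hence the sets
\[
\{\omega: e_\varphi(2^j,P_\omega)\le u_j\text{ for all }j\ge j_0\},\qquad u\in\mathcal U,\ j_0\in\mathbb N,
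\]
are closed, and they cover $\Omega$. By Baire's theorem one of them contains a nonempty cylinder $\mathcal C$, obtained by fixing the first $j_1\ge j_0$ coordinates. This determines $u$.

Let $\mathcal C_0=\{\omega\in\mathcal C:y_j=0\text{ for }j>j_1\}$. It is nonempty, closed in $\Omega$ and contained in $\Omega_0$. Given $s$ as in the statement, apply Baire's theorem to $\mathcal C_0$. We obtain $K$, $j_2\ge j_1$ and $\omega'\in\mathcal C_0$ such that $e_\varphi(\cdot,P_\omega)\le Ks$ for every $\omega\in\mathcal C_0$ that agrees with $\omega'$ in the first $j_2$ coordinates.

Take $j>j_2$ large and change only coordinate $j$ of $\omega'$. With $y_j=0$ and any admissible $S_j$, the excess risk at $n=2^j$ is at most $Ks_{2^j}$. With $y_j=16u_j$ and any admissible $S_j$, it is at most $u_j$. In the diffuse design almost every $S_j$ is admissible. Lemma \ref{twopoint} therefore gives
\[
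Ks_{2^j}\ge\frac{x_j}8\exp\big(-2^{j+9}u_j^2/\bar w_j\big).\qedhere
\]
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\rho^{(i)}_n=\min\{r^{(i)}_n,n^{-1/2}\}$, which is a rate. Clearly a) implies b).

\emph{c) implies a).} By (\ref{crit}) with $i'=i$, there is $K_i$ such that the left hand side of (\ref{crit}) is at most $K_is_n^{(i)}$ for all $n$. Increasing $C_i$ preserves all the inequalities, so assume $C_i\ge9K_i^2$. Then
\begin{equation}\label{small}
C_i\,n(s_n^{(i)})^2<1\quad\Longrightarrow\quad\rho_n^{(i)}\le3K_is_n^{(i)}<n^{-1/2}\quad\Longrightarrow\quad\rho^{(i)}_n=r_n^{(i)}.
\end{equation}
Enumerate all the triples $(i,m,H)$, with $H\in\mathbb N$, as $(i_q,m_q,H_q)$. Use the classifier of Section \ref{setup} with
\[
F_q=\{z\in\mathbb K:z\le H_qr^{(i_q)}\},\qquad\lambda_{qn}=C_{i_q}\,n\big(s_n^{(i_q)}\big)^2 .
\]

Fix $P$, $i$ and $m$ with $e_m=\mathcal O(r^{(i)})$. Some claim $p$ with $i_p=i$ and $m_p=m$ is true. For large $n$ we have $p\le\bar q$, and by Lemma \ref{screen} the accepted claims among the first $p$ are, on $G_k$, exactly the true ones.

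Put $d_q=\mathbb E(\Delta(f_q)\mid\mathcal D_k)$. Block $q$ is independent of $\mathcal D_k$ and of the blocks used to form $f_{q+1}$, so Lemma \ref{duel} applies conditionally. On $G_k$, inequality (\ref{d2}) gives
\[
d_p\le\Delta(g_{mk})+(6\lambda_{pn}/l_p)^{1/2},
\]
and this also holds if $\lambda_{pn}<1$. Again on $G_k$, we have $d_q=d_{q+1}$ for a false claim $q<p$. For a true claim $q<p$, inequality (\ref{d1}) and the definition of $f_q$ give $d_q\le d_{q+1}+c_q$, where
\[
c_q=\begin{cases}\exp(-\lambda_{qn})\min\{\Delta(g_{m_qk}),l_q^{-1/2}\}&\text{if }\lambda_{qn}\ge1,\\ \Delta(g_{m_qk})&\text{if }\lambda_{qn}<1.\end{cases}
\]
Summing and taking expectations,
\begin{equation}\label{chain}
e_\varphi(n)\le e_m(k)+(6\lambda_{pn}/l_p)^{1/2}+\sum_{q<p,\ q\text{ true}}\mathbb Ec_q+\mathbb P(G_k^c).
\end{equation}
For fixed $q$, $l_q$ is of order $n$. So the second term is $\mathcal O(s_n^{(i)})$, and so is the last one by (\ref{regular}). For a true claim, $e_{m_q}(k)=\mathcal O(r_n^{(i_q)})$. Using (\ref{small}) when $\lambda_{qn}<1$, we get in both cases
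\[
\mathbb Ec_q=\mathcal O\big(\rho_n^{(i_q)}\exp(-\lambda_{qn})\big),
\]
which is $\mathcal O(s_n^{(i)})$ by (\ref{crit}). This proves a).

\emph{b) implies c).} Fix $i$ and write $\rho=\rho^{(i)}$, $s=s^{(i)}$. Use the diffuse design with $x_j=c\rho_{2^j}$, where $0<c\le1$ is small enough for (\ref{admissible}). By Lemma \ref{curves} and b), we have $e_\varphi=\mathcal O(\rho+s)$ on $\Omega$, and $e_\varphi=\mathcal O(s^{(i')})$ on $\Omega_0$ for every $i'$.

Apply Lemma \ref{category} to the sequences $u_j=K(\rho_{2^j}+s_{2^j})$, $K\in\mathbb N$. Since $n\rho_n^2\le1$, we obtain a $K$, the same for all $i'$, such that
\[
\rho_n\exp\big(-2^{13}K^2(1+ns_n^2)\big)=\mathcal O\big(s_n^{(i')}\big)\qquad\text{along }n=2^j .
\]
By (\ref{regular}), each rate varies by a bounded factor on $[2^j,2^{j+1}]$. Hence (\ref{crit}) holds along all $n$, with $C_i$ depending only on $K$ and $s$.
\end{proof}

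\begin{proof}[Proof of Corollary \ref{powers}]
For b), the pairs $(1,\sqrt{\log(2n)/n})$ and $(n^{-b},n^{-b})$ satisfy (\ref{crit}) with $C_1=b$ and $C_2=1$.

For c), use the diffuse design with $x_j=c2^{-aj}$ and $c$ small. Then $e_{\gamma_1}(n)=\mathcal O(n^{-a})$ on $\Omega$, and $e_\varphi(n)=\mathcal O(n^{-b})$ on $\Omega_0$. Let $u_j$ be the asserted lower bound at $n=2^j$. If the conclusion failed for every $P_\omega$, Lemma \ref{category} with $\mathcal U=\{u\}$ would give
\[
n^{-a-2^{12}(b-a)/10^4}=\mathcal O(n^{-b})\qquad\text{along }n=2^j .
\]
This is false, because $2^{12}<10^4$.

Finally, the rule in b) inherits $n^{-b}$ and every $n^{-a}$ with $a<1/2$, while c) excludes two exponents in $[1/2,\infty)$. This proves a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{marginthm}]
Assume (\ref{critmargin}). Use the claims from the proof of Theorem \ref{main}, with $\lambda_{qn}=C_{i_q}n(r_n^{(i_q)})^{2-\theta}$. Using (\ref{d3}) in place of (\ref{d2}) when $\theta>0$, we obtain (\ref{chain}) with its first two terms replaced by
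\[
2e_m(k)+\mathcal O\big((\lambda_{pn}/l_p)^{1/(2-\theta)}\big)=\mathcal O\big(r_n^{(i)}\big).
\]
For a true claim $q$ we have $\mathbb Ec_q=\mathcal O(r_n^{(i_q)}\exp(-\lambda_{qn}))$, which is $\mathcal O(r_n^{(i)})$ by (\ref{critmargin}). So every rate in the list is inherited.

Conversely, suppose that $\varphi$ inherits all the rates from $\gamma_0,\gamma_1$ over $\mathcal P_\theta$. Fix $r=r^{(i)}$ and put $x_j=cr_{2^j}$, with $c$ small. If $\theta=0$ use the diffuse design. If $\theta>0$ use the atomic design with $w_j=cr_{2^j}^\theta$. In both cases $\bar w_j\ge cr_{2^j}^\theta$.

We check that $P_\omega\in\mathcal P_\theta$ when $\theta>0$. Given $f$, let $E=\{j:f(1/j)\ne\sigma_j\}$. Since $x_j+y_j\le3|y_j-x_j|$, formula (\ref{excess}) gives
\[
\mu(f\ne g^*)\le3\Delta(f)+2\sum_{j\in E}w_j .
\]
If $E$ is nonempty, (\ref{regular}) bounds the sum by a constant times $x_{\min E}^\theta$. Moreover $x_{\min E}\le\Delta(f)\le1$, since $x_j\le|y_j-x_j|$. This proves (\ref{margin}).

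Lemma \ref{curves} now gives $e_\varphi=\mathcal O(r)$ on $\Omega$, and $e_\varphi=\mathcal O(r^{(i')})$ on $\Omega_0$ for every $i'$. Apply Lemma \ref{category} to $u_j=Kr_{2^j}$, $K\in\mathbb N$. We obtain a $K$, the same for all $i'$, such that
\[
r_n\exp\big(-2^9K^2c^{-1}nr_n^{2-\theta}\big)=\mathcal O\big(r_n^{(i')}\big)\qquad\text{along }n=2^j .
\]
As before, (\ref{regular}) extends this to all $n$, with a larger constant in the exponent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}]
Clearly a) implies b).

\emph{c) implies a).} Write $F$ as a countable union of compact sets. The solid hull of a compact set $F'$ is the image of $F'\times\mathbb K$ under coordinatewise multiplication, so it is compact. Since $J$ is solid, we may assume that our compact sets are solid.

List all the claims formed by an expert and one of these sets, and take $\lambda_{qn}=0$. The classifier then follows the expert of the first accepted claim. If some $e_m\in I$, there is a first true claim $p$, and $e_{m_p}\in J$. For large $n$, Lemma \ref{screen} gives $e_\varphi(n)\le e_{m_p}(k)+\mathbb P(G_k^c)$. Hence $e_\varphi\in J$, by (\ref{regular}).

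\emph{b) implies c).} We use the theorem of Kechris, Louveau and Woodin \cite[Theorem 21.22]{kechris}. It states that if $A_1,A_2$ are disjoint subsets of a Polish space, $A_1$ is analytic, and no $F_\sigma$ set contains $A_1$ and misses $A_2$, then there is a Cantor set $\mathcal C\subset A_1\cup A_2$ such that $\mathcal C\cap A_2$ is countable and dense in $\mathcal C$.

Suppose that $\varphi$ is as in b) and that c) fails. Take such a set $\mathcal C$ for $A_1=I$ and $A_2=\mathbb K\setminus J$. Put $u_j=2^{-j/2}/(40j^2)$. For $(z,\sigma)\in\mathcal C\times\{0,1\}^{\mathbb N}$, let $P_{z,\sigma}$ be the distribution in the atomic design with
\[
w_j=\frac1{40j^2},\qquad x_j=\min\Big\{u_j,\max_{2^j\le n<2^{j+1}}z_n\Big\},\qquad y_j=2u_j\sigma_j .
\]
It depends continuously on $(z,\sigma)$ in total variation. By (\ref{tv}), the sets
\[
O_t=\{(z,\sigma):e_\varphi(2^j,P_{z,\sigma})>u_j/8\text{ for some }j\ge t\}
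\]
are open. We show that they are dense.

The points $(z,\sigma)$ with $z\in\mathcal C\setminus J$ and $\sigma$ finitely supported are dense. Fix one. By Lemma \ref{curves}, $e_{\gamma_0}\in I$, so $e_\varphi=\mathcal O(s)$ for one of the rates $s$ that define $J$. Note that $s_{2^j}=o(u_j)$. If $x_j=\mathcal O(s_{2^j})$, the minimum defining $x_j$ would eventually be its second entry, which would give $z\in J$. Hence $x_j/s_{2^j}$ is unbounded. There are therefore infinitely many $j$ with
\[
\sigma_j=0\qquad\text{and}\qquad e_\varphi(2^j,P_{z,\sigma})<\exp(-1)\,x_j/8 .
\]
For such $j$, let $\sigma^j$ be $\sigma$ with coordinate $j$ changed to $1$. Since $2\cdot2^j(2u_j)^2/w_j\le1$, Lemma \ref{twopoint} gives $e_\varphi(2^j,P_{z,\sigma^j})>u_j/8$. As $\sigma^j\to\sigma$, each $O_t$ is dense.

For each of the countably many $z'\in\mathcal C\setminus J$, the set $\{(z,\sigma):z\ne z'\}$ is also open and dense. By Baire's theorem there is a point $(z,\sigma)\in\bigcap_tO_t$ with $z\in\mathcal C\cap J\subset I$. Then $x_j=\mathcal O(r_{2^j})$ for one of the rates $r$ that define $I$, so $e_{\gamma_1}\in I$ by Lemma \ref{curves}. It follows that $e_\varphi\in J$, and hence $e_\varphi(2^j,P_{z,\sigma})=o(u_j)$. This contradicts $(z,\sigma)\in\bigcap_tO_t$.
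\end{proof}

\end{document}
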